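# Estimating the density of the regression residual is as hard as estimating the regression function

Claude

*Autonomous unpublished manuscript*

**Summary:** Consider the model $Y=m(X)+Z$, where the residual $Z$ is independent of $X$ and has a compactly supported density $f$ with bounded second derivative. An inequality of Györfi and Walk implies that $f$ can be estimated in $L_1$ at the rate $n^{-2/5}+r_n$, where $r_n$ is the minimax squared $L_2$ risk for $m$. This paper proves the converse. For every uniformly bounded convex class of regression functions, the distribution-free minimax risk for $f$ is $n^{-2/5}+r_n$, up to a factor $n^{o(1)}$. The underlying lower bound applies to any given design, conditioned on a suitable event of constant probability. It follows that, for convex classes with $L_1$ and $L_2$ entropy of order $\epsilon^{-p}$ and designs with bounded density, the rate $n^{-2/5}$ is attainable if and only if $p\le3$. The critical dimension is $3$ for Lipschitz regression, $6$ for convex regression, and $n^{3/5+o(1)}$ for linear regression with standard Gaussian covariates.

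*AMS subject classifications.* Primary: 62G07, 62G08; Secondary: 62C20.

*Key words and phrases:* regression residual, density estimation, minimax lower bound, convex class, metric entropy, maximal correlation.

## 1 Introduction

Let $X$ be a random element of a measurable space $\mathcal X$. Its distribution $\mu$ is called the design. We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+Z, \tag{1.1}$$

and the residual $Z$ is independent of $X$ and has density $f$. Both $m$ and $f$ are unknown.

Fix $1\le\beta\le2$. Let $\mathcal F$ consist of the continuously differentiable densities on $\mathbb R$ that have mean zero, vanish outside $[-1,1]$, and satisfy

$$|f'(z)-f'(z')|\le L|z-z'|^{\beta-1}.$$

Here $L$ is fixed and exceeds a suitable absolute constant. The main case is $\beta=2$. For a class $\mathcal M$ of regression functions and a family $\mathcal D$ of designs, define the minimax risks

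$$r_n(\mathcal M,\mathcal D)=\inf_{m_n}\sup\mathbb E\Big\{\int(m_n-m)^2d\mu\Big\},\qquad
R_n(\mathcal M,\mathcal D)=\inf_{f_n}\sup\mathbb E\Big\{\int|f_n-f|\,dz\Big\}.$$

The suprema are over $m\in\mathcal M$, $\mu\in\mathcal D$ and $f\in\mathcal F$. An oracle who knows $m$ estimates $f$ at the rate

$$\psi_n=n^{-\beta/(2\beta+1)}.$$

The most thoroughly studied characteristic of the residual is its variance, which can often be estimated with an error much smaller than $r_n$. For Lipschitz $m$, Devroye et al. [8] obtained such an improvement from nearest neighbors. For optimal and nearly optimal rates over Hölder classes see Shen et al. [28], Aronow and Lopatto [2] and Dobriban et al. [9]. Kong and Valiant [20] showed that in linear models the variance can be estimated from samples too small to estimate $m$ at all.

One might expect a similar gain for the density. We show that, over convex classes and without restrictions on the design, no power of $n$ can be gained. Section 2 contains the general lower bound. Sections 3–5 combine it with upper bounds and determine the minimax exponents.

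Positive constants $c,C$ may change from line to line, and all constants may depend on $\beta$ and $L$.

## 2 A lower bound for all density estimates

Devroye et al. [6] proved that $f$ can be estimated consistently in $L_1$ without smoothness conditions. For a univariate covariate and a differentiable regression function, Efromovich [10] showed that the oracle can be matched. Plancade [25] and Samb [27] gave upper bounds with an additional term caused by estimating $m$.

The closest work is Györfi and Walk [17]. For $\beta=2$ they bounded the error of the residual kernel estimate by the oracle rate, the squared $L_2$ error of an arbitrary regression estimate, and the error of its mean. For Lipschitz $m$ on a bounded subset of $\mathbb R^d$ they deduced the rate $n^{-2/5}+n^{-2/(d+2)}$. In our notation the known bounds are

$$c\psi_n\le R_n,\qquad R_{3n}\le C\big(\psi_n+r_n^{\beta/2}\big). \tag{2.1}$$

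The first is the classical bound for directly observed data ([7], Chapter 4), with even perturbations so that the mean stays zero.

The second follows from the argument of [17] after centering the residuals. Compute $m_n$ from $n$ observations, and let $r$ be its risk. We may assume $r\le1$. Let $\bar Z$ be the average of $Y_i-m_n(X_i)$ over $n$ further observations, and put $u=m_n+\bar Z-m$. Then

$$\mathbb E\Big(\int u\,d\mu\Big)^2\le\frac2n,\qquad \mathbb E\int u^2d\mu\le r+\frac2n.$$

The last $n$ values of $Y_i-m_n(X_i)-\bar Z$ have conditional density $\int f(z+u(x))\mu(dx)$. By Taylor's formula this differs from $f(z)$ by at most $C|\int u\,d\mu|+L\int|u|^\beta d\mu$. Their kernel estimate with bandwidth $n^{-1/(2\beta+1)}$, restricted to $[-1,1]$, therefore gives (2.1).

Györfi and Walk asked how much is lost relative to the oracle. The next theorem supplies the lower bound. Its hypothesis is a local packing of the kind used in Fano's method to prove $r_n\ge c\epsilon^2$.

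**Theorem 2.1** *For all $\eta,\rho\in(0,1)$ there are constants $K$ and $n_0$ with the following property. Let $n\ge n_0$, $M\ge2$ and $\epsilon>0$, and let $\mu$ be any design. Suppose that the measurable functions $m_1,\dots,m_M:\mathcal X\to[-1,1]$ satisfy, for all $j\ne k$,*

$$\mu\{|m_j-m_k|\ge\epsilon\}\ge\rho,\qquad\int(m_j-m_k)^2d\mu\le\frac{\log M}{n}. \tag{2.2}$$

*Then there is a set $A$ with $\mu(A)\ge1/K$ such that, for the known design $\nu=\mu(\cdot\mid A)$,*

$$R_n\big(\operatorname{conv}\{m_1,\dots,m_M\},\{\nu\}\big)\ge n^{-\eta}\epsilon^\beta. \tag{2.3}$$

The set $A$ cannot be omitted in general. If all $m_j$ agree on a set of probability $1/2$, then about half of the residuals are observed exactly.

The proof uses two densities that differ in the sign of an oscillation of wavelength slightly below $\epsilon$. A few observations can reveal this sign only if a sum $\pm m(X_1)\pm\dots\pm m(X_r)$, with $r$ odd, can be predicted to within that wavelength. The set $A$ is chosen to exclude this.

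The main difficulty is to pass from a few observations to $n$. In the usual moment matching method (Lepski et al. [21], Cai and Low [3]), this step uses a prior made of independent local pieces, which a general convex class need not support. We use instead a prior under which the data are only weakly correlated with every function of the parameter.

We need three lemmas. The first constructs the prior. It rests on the description of maximal correlation by a Hessian, due to Anantharam et al. [1]. We write $H$ for Shannon entropy and $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 2.2** *Let an observation $V$ have law $Q_\theta$, where $\theta$ ranges over a set of $M$ elements. Suppose that $\mathrm{KL}(Q_\theta,Q)\le I$ for all $\theta$ and some probability measure $Q$. For every $\Lambda>0$ there is a prior $\Pi$ with $H(\Pi)\ge\log M-\Lambda I$ such that, for all square integrable $F=F(V)$,*

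$$\operatorname{Var}(\mathbb E\{F\mid\theta\})\le\Lambda^{-1}\operatorname{Var}(F).$$

PROOF. Let $I(\Pi)$ be the mutual information of $\theta$ and $V$, and let $\Pi$ maximize the continuous function $H(\Pi)-\Lambda I(\Pi)$. Comparison with the uniform prior, whose mutual information is at most $I$, gives the entropy bound.

Let $\mathbb Eu(\theta)=0$ and put $\Pi_t=(1+tu)\Pi$, which is a prior for small $|t|$. The resulting law $Q_{\Pi_t}$ of $V$ has density $1+t\,\mathbb E\{u\mid V\}$ with respect to $Q_\Pi$, and

$$I(\Pi_t)=\sum_\theta\Pi_t(\theta)\,\mathrm{KL}(Q_\theta,Q_\Pi)-\mathrm{KL}(Q_{\Pi_t},Q_\Pi).$$

The second derivative of $H(\Pi_t)-\Lambda I(\Pi_t)$ at zero is nonpositive. This means

$$\Lambda\,\mathbb E(\mathbb E\{u\mid V\})^2\le\mathbb Eu^2.$$

For $u=\mathbb E\{F\mid\theta\}-\mathbb EF$ we obtain

$$\mathbb Eu^2=\mathbb E\big\{\mathbb E\{u\mid V\}(F-\mathbb EF)\big\}\le\big(\Lambda^{-1}\,\mathbb Eu^2\,\operatorname{Var}(F)\big)^{1/2}.\qquad\square$$

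A *mixture* consists of a random parameter $\theta$ with finitely many values, and of variables $W_1,W_2,\dots$ that are i.i.d. with law $P_\theta$ given $\theta$. Call it *$N$-stable* if

$$\operatorname{Var}(\mathbb E\{F\mid\theta\})\le\mathbb E\operatorname{Var}(F\mid\theta) \tag{2.4}$$

for all square integrable $F=F(W_1,\dots,W_N)$. A function has *degree at most $q$* if it is a sum of square integrable functions, each depending on at most $q$ of the $W_i$.

The next lemma shows that posterior means in a stable mixture are nearly of bounded degree. We treat (2.4) as a Poincaré inequality and iterate it after subtracting a polynomial. Such iterations appear in Götze and Sambale [15] and Fathi [13]. For connections between Poincaré inequalities and Bayesian estimation see also Li and Zadik [22].

**Lemma 2.3** *Consider an $N$-stable mixture whose laws $P_\theta$ have densities with values in $[1/2,2]$ with respect to a probability measure $P_0$. Let $q\ge1$, $k\le n$ and*

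$$\tau:=4^q(q+1)\,n/N\le1/4.$$

*For a function $u(\theta)$, let $\hat u=\mathbb E\{u\mid W_1,\dots,W_k\}$. Let $h$ be the orthogonal projection of $\hat u$, under the mixture law, onto the symmetric functions of degree at most $q$. Then*

$$\mathbb E(\hat u-h)^2\le(3\tau)^{q+1}\,\mathbb Eu^2.$$

PROOF. We may assume $k>q$. For a symmetric $\phi\in L_2(P_0^k)$, write its Hoeffding decomposition [18] under $P_\theta$ as

$$\phi=\sum_{S\subset\{1,\dots,k\}}\phi_{\theta,|S|}(W_S).$$

Let $\|\cdot\|_\theta$ and $\|\cdot\|_0$ denote $L_2$ norms under powers of $P_\theta$ and $P_0$. Put

$$e_j(\phi)=\binom kj\mathbb E\|\phi_{\theta,j}\|_\theta^2,\qquad t_j(\phi)=\sum_{i>j}\tau^{i-j}e_i(\phi).$$

Then $\sum_je_j=\mathbb E\phi^2$ and

$$t_{j-1}=\tau(e_j+t_j). \tag{2.5}$$

Let $D_j^\theta$ be the operator that centers a function in each of its first $j$ variables under $P_\theta$, and define $D_j^0$ likewise. Each is an orthogonal projection for its own measure. Each also annihilates any function that does not depend on one of these variables. Hence $D_j^\theta D_j^0=D_j^\theta$ and $D_j^0D_j^\theta=D_j^0$. For $w=(w_1,\dots,w_j)$ define

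$$a_{\theta,j}(w)=\mathbb E\{(D_j^0\phi)(w,W_{j+1},\dots,W_k)\mid\theta\},$$

and let $a_j(\phi)$ be the average of the function $a_{\theta,j}$ over $\theta$. We have $\phi_{\theta,j}=D_j^\theta a_{\theta,j}$, so $\|\phi_{\theta,j}\|_\theta^2\le2^j\|a_{\theta,j}\|_0^2$.

We first show that, for $j\le q$,

$$a_j(\phi)=0\quad\Longrightarrow\quad e_j(\phi)\le t_j(\phi). \tag{2.6}$$

Fix $w$, and apply (2.4) to the U-statistic of $W_1,\dots,W_N$ with kernel $(D_j^0\phi)(w,\cdot)$. Its conditional mean is $a_{\theta,j}(w)$, which is centered by assumption. The $i$-th Hoeffding component of the kernel is $(D_j^0\phi_{\theta,j+i})(w,\cdot)$. The variance formula for U-statistics gives

$$\mathbb E\,a_{\theta,j}(w)^2\le\sum_{i=1}^{k-j}\binom{k-j}{i}^2\binom Ni^{-1}\mathbb E\big\|(D_j^0\phi_{\theta,j+i})(w,\cdot)\big\|_\theta^2 .$$

Integrate over $w$ under $P_0^j$. The integral of the last squared norm is at most $2^j\|\phi_{\theta,j+i}\|_\theta^2$. Moreover,

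$$\binom{k-j}i\Big/\binom Ni\le\Big(\frac nN\Big)^i,\qquad\binom kj\binom{k-j}i=\binom{i+j}j\binom k{i+j}\le(j+1)^i\binom k{i+j}.$$

Therefore $e_j\le4^j\sum_{i\ge1}((j+1)n/N)^ie_{j+i}\le t_j$, which is (2.6).

Next, for every $\phi$ and $j\le q$ there is a symmetric $g$ of degree at most $j$ such that $a_l(\phi-g)=0$ for all $l\le j$. Indeed, subtracting $\sum_{|S|=l}a_l(\phi)(W_S)$ from $\phi$ makes $a_l$ vanish and leaves $a_{l'}$ unchanged for $l'>l$. We do this successively for $l=j,j-1,\dots,0$.

By (2.5) and (2.6), the function $\phi-g$ satisfies $t_{l-1}\le2\tau t_l\le t_l/2$ for $1\le l\le j$. It has the same Hoeffding components as $\phi$ in orders above $j$. Thus

$$\sum_{l\le j}e_l(\phi-g)\le2t_j(\phi-g)=2t_j(\phi). \tag{2.7}$$

Now take $\phi=\hat u-h$, and put $\phi_{\le j}=\sum_{|S|\le j}\phi_{\theta,|S|}(W_S)$. Since $g$ has degree at most $j\le q$, we have $\mathbb E\{\phi_{\le j}\,g\}=\mathbb E\{\phi g\}=0$. By (2.7),

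$$e_j(\phi)\le\mathbb E\phi_{\le j}^2\le\mathbb E(\phi_{\le j}-g)^2=\sum_{l\le j}e_l(\phi-g)\le2t_j(\phi).$$

This holds for all $j\le q$, so (2.5) gives $t_{j-1}(\phi)\le3\tau t_j(\phi)$ for $1\le j\le q$. Since $t_q(\phi)\le\tau\mathbb E\phi^2$, we get $e_0(\phi)\le(3\tau)^{q+1}\mathbb E\phi^2$. The assertion now follows from

$$\mathbb E\phi^2=\mathbb E\{\phi\hat u\}=\mathbb E\big\{u\,\mathbb E\{\phi\mid\theta\}\big\}\le\big(\mathbb Eu^2\;e_0(\phi)\big)^{1/2}.\qquad\square$$

The third lemma compares two stable mixtures through marginals of bounded order. We write $w_i=(x_i,y_i)$.

**Lemma 2.4** *Let $q\ge1$ and $(n/N)^q\le n^{-3}$. Consider two $N$-stable mixtures on $\mathcal X\times\mathbb R$, labelled $+$ and $-$, whose laws have densities $p_\theta^\pm\in[1/2,2]$ with respect to the same probability measure $P_0$. Suppose that all these laws, and $P_0$, have first marginal $\nu$. Put*

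$$\bar p^\pm(w_1,\dots,w_r)=\mathbb E\prod_{i=1}^rp_\theta^\pm(w_i).$$

*Suppose that for $1\le r\le2q$ there are sets $B_r\subset\mathcal X^r$ such that*

$$\nu^r(B_r)\le n^{-2q-3}, \tag{2.8}$$

$$|(\bar p^+-\bar p^-)(w_1,\dots,w_r)|\le n^{-2q-3}\quad\text{if }(x_1,\dots,x_r)\notin B_r. \tag{2.9}$$

*Then the total variation distance between the two laws of $(W_1,\dots,W_n)$ is at most $Cn^{-1/2}$, where $C$ depends only on $q$.*

PROOF. We may assume that $n$ is large enough for Lemma 2.3 to apply. Fix $0\le k<n$, and write $\bar p_k^\pm=\bar p^\pm(w_1,\dots,w_k)$. The ratio $\kappa_\pm=\bar p^\pm_{k+1}/\bar p^\pm_k$ is the posterior mean of $p_\theta^\pm(w_{k+1})$. Let $\|\cdot\|_\pm$ be the $L_2$ norm for the probability measure $\bar p_k^\pm\,dP_0^{k+1}$.

Lemma 2.3, applied for each $w_{k+1}$, gives functions $h_\pm$ of degree at most $q$ in $w_1,\dots,w_k$ with

$$\|h_\pm\|_\pm\le2,\qquad\|h_\pm-\kappa_\pm\|_\pm^2\le Cn^{-3}. \tag{2.10}$$

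They are jointly measurable, because the projection is linear in $u$.

Let $h$ be either of these functions. For fixed $w_{k+1}$, its Hoeffding decomposition under $P_\theta$ has at most $n^q$ terms. Changing the measure to $P_0$ multiplies the squared norm of each term by at most $2^q$. Averaging over $\theta$ and $w_{k+1}$ gives $\|h\|_0^2\le4(2n)^q$. The decomposition under $P_0$ therefore satisfies

$$h=\sum_{|S|\le q}h_S(w_S,w_{k+1}),\qquad\sum_S\|h_S\|_0\le Cn^q. \tag{2.11}$$

Let $G$ be the event that no subsequence of $(x_1,\dots,x_{k+1})$ belongs to any $B_r$. By (2.8), $\nu^{k+1}(G^c)\le2qn^{-3}$. Define

$$\mathcal L_\pm(h)=\int_G\big(h^2\bar p_k^\pm-2h\bar p_{k+1}^\pm\big)dP_0^{k+1}=\|I_G(h-\kappa_\pm)\|_\pm^2-\|I_G\kappa_\pm\|_\pm^2 .$$

Insert (2.11) into the integral. Since $G$ depends only on the $x_i$, in each term we can integrate out every $y_i$ that does not occur in $h_Sh_{S'}$ or in $h_S$, respectively. This replaces $\bar p_k^\pm$ or $\bar p_{k+1}^\pm$ by a marginal of order at most $2q$. Thus (2.9) and (2.11) give

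$$|\mathcal L_+(h)-\mathcal L_-(h)|\le Cn^{-3}.$$

Together with (2.10), this yields

$$\begin{aligned}
&\|I_G(h_+-\kappa_-)\|_-^2+\|I_G(h_--\kappa_+)\|_+^2\\
&\quad=\|I_G(h_+-\kappa_+)\|_+^2+\|I_G(h_--\kappa_-)\|_-^2+(\mathcal L_--\mathcal L_+)(h_+)+(\mathcal L_+-\mathcal L_-)(h_-)\\
&\quad\le Cn^{-3}.
\end{aligned}$$

Consequently

$$\begin{aligned}
d_k&:=\int|\kappa_+-\kappa_-|\min(\bar p_k^+,\bar p_k^-)\,dP_0^{k+1}\\
&\le2\nu^{k+1}(G^c)+\|h_+-\kappa_+\|_++\|I_G(h_+-\kappa_-)\|_-\le Cn^{-3/2}.
\end{aligned}$$

Finally, $\min(\bar p_{k+1}^+,\bar p_{k+1}^-)\ge\min(\bar p_k^+,\bar p_k^-)\min(\kappa_+,\kappa_-)$. So the overlap $\int\min(\bar p_k^+,\bar p_k^-)\,dP_0^k$ decreases by at most $d_k/2$ from $k$ to $k+1$. It equals one for $k=0$, and summation over $k<n$ proves the lemma. $\square$

PROOF OF THEOREM 2.1. If $\epsilon<1/n$, the claim follows from (2.1). So let $1/n\le\epsilon\le2$, and put

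$$b=n^{\eta/10},\qquad q=\lceil30/\eta\rceil,\qquad N=\lceil nb\rceil,\qquad\delta=n^{-2}.$$

Then $(n/N)^q\le n^{-3}$. The estimates below hold for large $n$, uniformly in $\mu$, $\epsilon$, $M$ and the $m_j$. We subtract $m_1(X_i)$ from $Y_i$ and work with $\mathcal V=\{m_j-m_1:j\le M\}$.

*Step 1: the two densities.* Let $g_0$ be the density proportional to $\exp(-1/(1-4z^2))$ on $|z|<1/2$. Let $g$ be its convolution with the uniform density on $[-1/2,1/2]$. Choose a multiple $T$ of $2\pi$ with $3b^4/\epsilon\le T\le4b^4/\epsilon$, and put

$$f_\pm(z)=g(z)(1\pm a\cos Tz),\qquad a=T^{-\beta}.$$

The Fourier transform of $g$ vanishes at $T$ and $2T$. Hence $f_\pm$ are even densities, and

$$\int|f_+-f_-|\,dz\ge2a\int g(z)\cos^2(Tz)\,dz=a. \tag{2.12}$$

The first two derivatives of $g(z)\cos Tz$ are bounded by $CT$ and $CT^2$. It follows that $f_\pm\in\mathcal F$.

With $v=1/(1-4z^2)$ we have $|g_0'|\le4v^2g_0$. Treating $v\le3\log n$ and $v>3\log n$ separately gives $|g_0'|\le C(\log n)^2(g_0+\delta)$. Convolution preserves this inequality. Since $aT\le1$, we obtain, with $B=C(\log n)^2$,

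$$\Big|\log\frac{f_\pm(y-u)+\delta}{f_\pm(y)+\delta}\Big|\le B|u|. \tag{2.13}$$

Let $\tilde f_\pm=(f_\pm+\delta)/(1+4\delta)$, a density on $[-2,2]$. For $|u|\le1/B$, (2.13) gives $|f_\pm(y-u)-\tilde f_\pm(y)|\le CB|u|\tilde f_\pm(y)+C\delta$. Bounding $\mathrm{KL}$ by the chi-square divergence, we get

$$\mathrm{KL}\big(f_\pm(\cdot-u),\tilde f_\pm\big)\le C(B^2u^2+\delta). \tag{2.14}$$

*Step 2: the prior.* Let $\alpha_1,\dots,\alpha_J$ list the numbers $b^{-4}2^{-l}$, for the integers $0\le l\le2\log_2n$, each repeated $\lceil b^2\rceil$ times. Then

$$J\le b^3/4,\qquad\sum_j\alpha_j\le1/b,\qquad\sum_j\alpha_j^2\le Cb^{-6}.$$

Consider an auxiliary experiment with parameter $v\in\mathcal V$. For each $j\le J$ and each sign, it provides an independent sample of size $\lceil nb^2\rceil$ from

$$(X,\ \alpha_jv(X)+Z),\qquad X\sim\mu,\quad Z\sim f_\pm . \tag{2.15}$$

By (2.2) and (2.14), Lemma 2.2 applies with $I=C(B^2b^{-4}\log M+b^5/n)$. Take $\Lambda=b^3$. We obtain a prior $\Pi$ on $\mathcal V$ such that

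$$H(\Pi)\ge0.6\log M,\qquad\operatorname{Var}(\mathbb E\{F\mid v\})\le b^{-3}\operatorname{Var}(F) \tag{2.16}$$

for every square integrable statistic $F$ of the auxiliary experiment.

An atom of $\Pi$ larger than $0.9$ would give $H(\Pi)\le0.33+0.1\log M<0.6\log M$. Hence, if $v,v'$ are independent with law $\Pi$ and $\Delta=v-v'$, then $\mathbb P\{v\ne v'\}\ge0.1$. By (2.2),

$$\mathbb E\,\mu\{|\Delta|\ge\epsilon\}\ge\rho/10. \tag{2.17}$$

*Step 3: the design.* Call $s\in\{-1,0,1\}^r$ *odd* if it has an odd number of nonzero entries. For $x\in\mathcal X^r$ write $\Delta_s(x)=\sum_is_i\Delta(x_i)$. Let $B_r$ be the set of those $x$ for which

$$\mathbb P\{|\Delta_s(x)|\ge\epsilon/3\}<1/b\quad\text{for some odd }s. \tag{2.18}$$

We construct $A$ so that $\nu=\mu(\cdot\mid A)$ satisfies (2.8). The construction combines Erdős's random dilation argument for sum-free sets [12] with dependent random choice (see Fox and Sudakov [14]).

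Let $t$ be uniform on $[0,1/\epsilon]$ and independent of $\Delta$, and put

$$A'=\Big\{x:\operatorname{dist}\big(t\Delta(x),\tfrac12+\mathbb Z\big)\le\frac1{12q}\Big\}.$$

Given $\Delta$, a point with $|\Delta(x)|\ge\epsilon$ lies in $A'$ with probability at least $1/(12q)$. By (2.17), $\mathbb E\mu(A')\ge\omega:=\rho/(120q)$.

If $x\in(A')^r$, $r\le2q$ and $s$ is odd, then $t\Delta_s(x)$ lies within $1/6$ of $\frac12+\mathbb Z$. This forces $|\Delta_s(x)|\ge\epsilon/3$. Thus a fixed $x\in B_r$ lies in $(A')^r$ with probability less than $1/b$.

Let $A$ be the intersection of $\ell=\lceil10(2q+5)/\eta\rceil$ independent copies of $A'$. Jensen's inequality gives $\mathbb E\mu(A)\ge\omega^\ell$. Therefore, with $K=2\omega^{-\ell}$,

$$\mathbb P\{\mu(A)\ge1/K\}\ge1/K.$$

On the other hand,

$$\mathbb E\sum_{r\le2q}\mu^r(B_r\cap A^r)\le2q\,b^{-\ell}\le2q\,n^{-2q-5}.$$

By Markov's inequality, there is a realization for which $\mu(A)\ge1/K$ and this sum is at most $n^{-2q-4}$. Fix it. Then $\nu^r(B_r)\le K^{2q}n^{-2q-4}$, which gives (2.8).

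*Step 4: two stable mixtures.* Let $\theta=(v_1,\dots,v_J)$ have independent coordinates with law $\Pi$, and put

$$u_\theta=\sum_j\alpha_jv_j .$$

Then $|u_\theta|\le2/b$, and $m_1+u_\theta$ is a convex combination of $m_1,\dots,m_M$. Let $Q_\theta^\pm$ be the law of $(X,u_\theta(X)+Z)$ with $X\sim\nu$ and $Z\sim f_\pm$.

Obtain $P_\theta^\pm$ from $Q_\theta^\pm$ by replacing the response, with probability $4\delta/(1+4\delta)$, by an independent uniform variable on $[-2,2]$. Let $P_0$ be the product of $\nu$ and the law with density $(g+\delta)/(1+4\delta)$ on $[-2,2]$. By (2.13),

$$p_\theta^\pm(x,y)=\frac{f_\pm(y-u_\theta(x))+\delta}{g(y)+\delta}\in[1/2,2].$$

To prove stability, first fix $j$ and a sign. Let $F$ be a statistic of $N$ observations of the form (2.15), but with design $\nu$, and suppose $\mathbb EF=0$.

The corresponding auxiliary sample contains at least $N$ design points in $A$ with a probability $p\ge1/2$ that does not depend on $v$. On that event let $F'$ be $F/p$, evaluated at the first $N$ such observations. Otherwise put $F'=0$. Then $\mathbb E\{F'\mid v\}=\mathbb E\{F\mid v\}$ and $\operatorname{Var}(F')\le2\operatorname{Var}(F)$. By (2.16), $\operatorname{Var}(\mathbb E\{F\mid v\})\le2b^{-3}\operatorname{Var}(F)$, and hence

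$$\operatorname{Var}(\mathbb E\{F\mid v\})\le4b^{-3}\,\mathbb E\operatorname{Var}(F\mid v). \tag{2.19}$$

Now let $F$ be a statistic of $N$ observations from $Q_\theta^\pm$. When all coordinates of $\theta$ except $v_j$ are fixed, their contribution to the response is a known function of $X$. So (2.19) applies conditionally. The Efron–Stein inequality [11] yields

$$\operatorname{Var}(\mathbb E\{F\mid\theta\})\le4Jb^{-3}\,\mathbb E\operatorname{Var}(F\mid\theta)\le\mathbb E\operatorname{Var}(F\mid\theta).$$

For a statistic of a sample from $P_\theta^\pm$, apply this inequality to its conditional expectation given the sample before the replacements. This preserves the mean given $\theta$ and does not increase the variance given $\theta$. Thus both mixtures $P^\pm_\theta$ are $N$-stable.

*Step 5: the marginals of order at most $2q$.* Write $g(z)=\int e^{\mathrm i\xi z}\gamma(d\xi)$, where the signed measure $\gamma$ has a rapidly decreasing density. Let $\gamma_{1}=\gamma_{-1}=a\gamma/2$, and let $\gamma_0$ be $\gamma$ plus an atom of mass $\delta$ at zero. Then

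$$f_\pm(z)+\delta=\sum_{s\in\{-1,0,1\}}(\pm1)^s\int e^{\mathrm i(sT+\xi)z}\gamma_s(d\xi).$$

Multiply $r\le2q$ such expressions. In $\bar p^+-\bar p^-$ only the odd vectors $s$ remain, so

$$|\bar p^+-\bar p^-|\le2\delta^{-r}\sum_{s\text{ odd}}\int|\chi(s,\xi)|\prod_{i=1}^r|\gamma_{s_i}|(d\xi_i), \tag{2.20}$$

where

$$\chi(s,\xi)=\mathbb E\exp\Big(-\mathrm i\sum_i(s_iT+\xi_i)u_\theta(x_i)\Big).$$

The part of (2.20) with $\max_i|\xi_i|>b$ decreases faster than any power of $n$.

Suppose that $\max_i|\xi_i|\le b$ and $x\notin B_r$. Put $U=T\Delta_s(x)+\sum_i\xi_i\Delta(x_i)$. By independence,

$$|\chi(s,\xi)|^2=\prod_j\mathbb E\cos(\alpha_jU)\le\exp\Big(-\mathbb E\sum_j(1-\cos(\alpha_jU))\Big).$$

Each factor in the product is a squared modulus, and so is nonnegative.

With probability at least $1/b$ we have $|\Delta_s(x)|\ge\epsilon/3$, and then

$$1\le b^{-4}T|\Delta_s(x)|\le16qn\le n^2.$$

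On this event, $\alpha_jT|\Delta_s(x)|\in[1,2]$ for at least $b^2$ indices $j$. Also $\alpha_j|\sum_i\xi_i\Delta(x_i)|\le4qb^{-3}\le1/2$. For these indices $\alpha_j|U|\in[1/2,5/2]$, and so $1-\cos(\alpha_jU)\ge1/10$. We conclude that $|\chi(s,\xi)|^2\le e^{-b/10}$. Now (2.20) implies (2.9).

*Step 6: conclusion.* By Lemma 2.4, the two mixtures of $(P_\theta^\pm)^n$ have total variation distance $o(1)$. Returning to $Q_\theta^\pm$ adds at most $8n\delta=o(1)$. Thus the two laws of the actual sample have distance at most $1/2$. By (2.12), every estimate satisfies

$$\mathbb E_+\int|f_n-f_+|\,dz+\mathbb E_-\int|f_n-f_-|\,dz\ge\frac a2.$$

The minimax risk is therefore at least $a/4\ge\epsilon^\beta/(64b^8)\ge n^{-\eta}\epsilon^\beta$. $\square$

Because of the factor $n^{-\eta}$, the results below determine the exponent of the minimax risk. They leave possible logarithmic and other subpolynomial factors open.

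## 3 Application for classes with polynomial entropy

Fix a reference design $\mu$. For $K\ge1$, let $\mathcal D_K$ be the family of designs $\nu$ with $d\nu/d\mu\le K$. Let $H_r(\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\mathcal M$ in $L_r(\mu)$.

For upper bounds on $r_n$ we use the exponentially weighted average forecaster (Cesa-Bianchi and Lugosi [4], Section 3.3). Given functions $h_1,\dots,h_D$ with values in $[-1,1]$, it computes a forecast $\hat y_i$ from $x_i$ and the earlier pairs. For every finite sequence with $|y_i|\le2$,

$$\sum_i(\hat y_i-y_i)^2\le\min_j\sum_i(h_j(x_i)-y_i)^2+C\log D. \tag{3.1}$$

**Corollary 3.1** *Let $\mathcal M$ be a convex class of measurable functions with values in $[-1,1]$. Suppose that, for some $p>0$ and all small $\epsilon$,*

$$H_1(\epsilon)\ge c_1\epsilon^{-p},\qquad H_2(\epsilon)\le c_2\epsilon^{-p}.$$

*Then, for every $K$,*

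$$R_n(\mathcal M,\mathcal D_K)\le C_K\big(\psi_n+n^{-\beta/(p+2)}\big).$$

*For every $\eta>0$ there is a $K$ such that*

$$R_n(\mathcal M,\mathcal D_K)\ge c_\eta\big(\psi_n+n^{-\beta/(p+2)-\eta}\big).$$

*In particular, the oracle rate is attainable over every $\mathcal D_K$ if and only if $p\le2\beta-1$.*

PROOF. Apply (3.1) to an $\epsilon$-net in $L_2(\mu)$, take expectations, and average the $n$ forecasting functions. This gives $r_n\le K\epsilon^2+CH_2(\epsilon)/n$. The upper bound follows from (2.1) with $\epsilon=n^{-1/(p+2)}$.

For the lower bound we localize a packing, as in Yang and Barron [29]. The class contains at least $\exp(c_1\epsilon^{-p})$ functions that are $\epsilon$-separated in $L_1(\mu)$. Choose $\Lambda\ge1$ with $c_2\Lambda^{-p}\le c_1/2$. Some $L_2(\mu)$ ball of radius $\Lambda\epsilon$ then contains $M\ge\exp(c_1\epsilon^{-p}/2)$ of them.

For the difference $\Delta$ of any two of these functions, the Cauchy–Schwarz inequality gives

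$$\epsilon\le\int|\Delta|\,d\mu\le\frac\epsilon2+2\Lambda\epsilon\,\mu\{|\Delta|\ge\epsilon/2\}^{1/2}.$$

So the first condition in (2.2) holds at level $\epsilon/2$ with $\rho=1/(16\Lambda^2)$. The second holds for $\epsilon=cn^{-1/(p+2)}$ with $c$ small. Theorem 2.1 and (2.1) finish the proof. $\square$

For example, let $\beta=2$ and let $\mu$ be uniform on $[0,1]^d$.

Hölder balls of any smoothness $s>0$ have $p=d/s$ (Kolmogorov and Tikhomirov [19], Clements [5]). The oracle rate is therefore attainable exactly when $d\le3s$. For $s=1$, this shows that the exponent obtained in [17] is optimal in every dimension.

The convex functions $[0,1]^d\to[-1,1]$ have $p=d/2$ (Guntuboyina and Sen [16]). Their minimax exponent is $\min\{2/5,\,4/(d+4)\}$, and the oracle rate is attainable exactly when $d\le6$.

## 4 Application for arbitrary designs

Now let $\mathcal D$ be the family of all designs. No entropy condition is needed in this case. To ensure measurability, we assume that $\mathcal M$ has a countable subset that is dense in the topology of pointwise convergence.

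Points $x_1,\dots,x_D$ are *$\gamma$-shattered* if there are levels $l_1,\dots,l_D$ such that, for every $\sigma\in\{-1,1\}^D$, some $m\in\mathcal M$ satisfies $\sigma_i(m(x_i)-l_i)\ge\gamma$ for all $i$. The supremum of such $D$ is the fat-shattering dimension $\operatorname{fat}(\gamma)$.

Mendelson and Vershynin [24] proved the following for classes bounded by one. For every probability measure $Q$ and $0<\gamma<1$, a $\gamma$-separated subset of the class in $L_2(Q)$ has at most

$$(2/\gamma)^{C\operatorname{fat}(c_0\gamma)} \tag{4.1}$$

elements, where $C$ and $c_0$ are absolute constants.

**Corollary 4.1** *For every $\eta>0$ there are constants $c_\eta,C$ such that, for every $n$ and every such convex class $\mathcal M$ of functions with values in $[-1,1]$,*

$$c_\eta\big(\psi_n+n^{-\eta}\,r_n(\mathcal M,\mathcal D)^{\beta/2}\big)\le R_{3n}(\mathcal M,\mathcal D)\le C\big(\psi_n+r_n(\mathcal M,\mathcal D)^{\beta/2}\big).$$

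*The constants do not depend on $\mathcal X$ or $\mathcal M$.*

PROOF. Note that $r_n\le1$. By (2.1), it suffices to prove the lower bound when $n$ is large and $r_n\ge1/n$.

We first derive a bound of a familiar kind (cf. Rakhlin et al. [26]):

$$r_n\le\gamma^2+\frac{C\operatorname{fat}(c_0\gamma)\log(2/\gamma)}n,\qquad0<\gamma<1. \tag{4.2}$$

To predict at a new point $X_{n+1}$, choose a smallest $\gamma$-net, taken from the countable dense subset, in the empirical $L_2$ norm of $X_1,\dots,X_{n+1}$. Break ties by a fixed enumeration, so that the net is a symmetric function of these points. For $0\le k\le n$, run the forecaster of (3.1) on the first $k$ observations and predict at $X_{n+1}$. Average the $n+1$ predictions.

By exchangeability, the risk of the $k$-th prediction equals the expected excess loss in round $k+1$ of a run through $n+1$ observations. Given the design points, compare this run with the net element closest to $m$. Then (3.1), (4.1) and Jensen's inequality give (4.2).

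Take $\gamma^2=r_n/2$. By (4.2), there is a $c_0\gamma$-shattered set of size

$$D\ge\max\{1,\ cnr_n/\log n\}.$$

Restricted to this set, the convex hull of the $2^D$ shattering functions contains the cube $\prod_i[l_i-c_0\gamma,\,l_i+c_0\gamma]$. Indeed, the maximum of any linear functional over those functions is at least its maximum over the cube.

By the Gilbert–Varshamov bound, there are $M\ge\max\{2,e^{D/8}\}$ sign vectors $\sigma^{(j)}$, any two of which differ in at least $D/4$ coordinates. Put

$$\epsilon^2=\min\{c_0^2\gamma^2,\ D/(24n)\}\ge cr_n/\log n .$$

By convexity there are $m_j\in\mathcal M$ with $m_j(x_i)=l_i+\epsilon\sigma^{(j)}_i/2$. For the uniform distribution on the shattered set, they satisfy (2.2) with $\rho=1/4$ and sample size $3n$. Apply Theorem 2.1 with a smaller value of $\eta$ to absorb the logarithm. $\square$

Convexity cannot be dropped. If $\mathcal M$ consists of all functions $\mathbb N\to\{-1,1\}$, then $r_n$ is bounded away from zero. But the sign of $Y$ reveals $m(X)$, so $f$ can be estimated at the oracle rate.

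## 5 Application for linear regression with many covariates

Let $\mu$ be the standard Gaussian distribution on $\mathbb R^d$, and let $\mathcal M$ consist of the functions $x\mapsto\langle w,x\rangle$, $w\in\mathbb R^d$. Mammen [23] showed that, in linear models of growing dimension, the empirical distribution of the residuals has a bias of order $d/n$. We show that no density estimate avoids an error of essentially this order when $\beta=2$. Here the design does not have to be conditioned on a subset.

**Corollary 5.1** *Let $d=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. For every $\eta>0$ and all large $n$,*

$$c\big(\psi_n+n^{-\eta}(d/n)^{\beta/2}\big)\le R_n(\mathcal M,\{\mu\})\le C\big(\psi_n+(d/n)^{\beta/2}\big).$$

*For $\beta=2$, the oracle rate is attainable if and only if $\gamma\le3/5$.*

PROOF. Least squares based on $k>d+1$ observations has risk $\operatorname{Var}(Z)\,d/(k-d-1)$. So (2.1) gives the upper bound.

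For the lower bound we may assume $\eta<1$. Put $\epsilon^2=d/(32n)$, and let $w_1,\dots,w_M$ be a maximal $\epsilon$-separated set in the centered ball of radius $2\epsilon$. Then $M\ge2^d$. Let $m_j(x)$ be $\langle w_j,x\rangle$ truncated to $[-1,1]$. For each $j$, the truncation is active with probability at most $2e^{-4n/d}$, which decreases faster than any power of $n$. Thus (2.2) holds with $\rho=1/4$.

We follow the proof of Theorem 2.1 and show that (2.8) already holds for $A=\mathbb R^d$. Regard $\Pi$ as a prior on the $w_j$, and put $\ell=\lceil(\log n)^2\rceil$.

Let $V$ be a subspace of dimension at most $2\ell$. The points $w_j$ within distance $\epsilon/4$ of $V$ have $\epsilon/2$-separated projections onto $V$, so there are at most $9^{2\ell}$ of them. If their total prior mass is $p$, then (2.16) gives

$$0.6\log M\le\log2+2\ell\log9+(1-p)\log M.$$

Hence $p\le1/2$ for large $n$.

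Fix $r\le2q$ and an odd $s$. The vector $S=\sum_is_iX_i$ is Gaussian with covariance at least the identity. Draw $\ell$ independent pairs $(U_k,U_k')$ from $\Pi\otimes\Pi$, independently of the $X_i$.

Condition on the first $k-1$ pairs, on their values $\langle U_i-U_i',S\rangle$, and on $U_k'$. With probability at least $1/2$, the vector $U_k-U_k'$ has distance at least $\epsilon/4$ from the span of the earlier differences. Given such a $U_k$, the variable $\langle U_k-U_k',S\rangle$ is normal with standard deviation at least $\epsilon/4$. Its modulus is then at least $\epsilon/3$ with probability at least $1/6$. Therefore

$$\mathbb P\Big\{\max_{k\le\ell}|\langle U_k-U_k',S\rangle|<\epsilon/3\Big\}\le(11/12)^\ell .$$

On the other hand, suppose that $x$ satisfies the inequality in (2.18) for this $s$. Then $\ell$ independent copies of $|\Delta_s(x)|$ are all below $\epsilon/3$ with probability at least $(1-1/b)^\ell\ge1/2$. Allowing for truncation and summing over $s$, we get

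$$\mu^r(B_r)\le2\cdot3^r\big((11/12)^\ell+4r\ell e^{-4n/d}\big)\le n^{-2q-3}.$$

Thus Steps 4–6 apply with $\nu=\mu$. Finally, replace the truncated functions in $m_1+u_\theta$ by the corresponding linear functions. This changes the sample with probability at most $2n(J+1)e^{-4n/d}=o(1)$. The two laws of the sample therefore still have total variation distance at most $1/2$, and the bound in Step 6 holds for $\mathcal M$. Together with (2.1), this proves the corollary. $\square$
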